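# CONVERSE THEOREMS FOR NONPARAMETRIC PENALIZED REGRESSION UNDER MISSPECIFIED SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence rates for penalized least squares under misspecified smoothness are usually obtained by balancing the approximation error of a sequence of representative functions against the growth of their penalties. We prove two converses for random-design regression: a rate in integrated squared error can be attained only if such representatives exist. Both hold at each individual square-integrable regression function, for regular rates that are polynomially slower than the bound for correct specification. The first covers every subadditive penalty, convex or not, and arbitrary errors, provided the penalty parameter is large enough to control the noise. The second covers every tuning rule that is consistent in sample, including oracle rules. It requires sub-Gaussian errors and a subadditive penalty, homogeneous of degree $q$, whose unit ball has entropy of exact order $\delta^{-1/k}$ in the supremum and $L_2$ norms, with $k>1/q-1/2$. For total-variation and Sobolev penalties, this identifies the set of functions estimated at each rate in an explicit range. It also gives the smallest possible cost of misspecification. Under the assumptions of the second converse, with a uniform design and $k>1$, no seminorm estimates a step function at rate $o(n^{-2k/(4k-1)})$, except for a null set of jump locations. Total variation of order $k$ attains $n^{-2k/(4k-1)}$.

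**Key words and phrases:** Index of resolvability, lower bounds, maxisets, misspecification, penalized regression, total variation.

## 1. Introduction

Consider the regression model

$$y_i=f^*(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $x_i$ are drawn independently from a distribution $\mu$ on $\mathcal X$, and $f^*\in L_2(\mu)$. Write $\|\cdot\|$ for the norm of $L_2(\mu)$, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. Given a penalty $P$ on a linear space $\mathcal F$ of square-integrable functions, the penalized estimator is

$$\hat f_\lambda\in\operatorname*{argmin}_{f\in\mathcal F}\ \frac12\|y-f\|_n^2+\lambda P(f). \tag{1.2}$$

If $P$ is a seminorm whose unit ball has entropy of order $\delta^{-1/k}$, with $k>1/2$, and if $f^*\in\mathcal F$, then a suitable $\lambda$ gives the rate $n^{-2k/(2k+1)}$ (van de Geer (2000)). Standard examples are the $k$th-order total-variation and Sobolev seminorms.

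Simon and Shojaie (2021) asked what happens when $f^*\notin\mathcal F$. They bounded the in-sample error by a multiple of

$$\|f_n^O-f^*\|_n^2+n^{-2k/(2k+1)}P(f_n^O)^{2/(2k+1)}, \tag{1.3}$$

where the *representatives* $f_n^O\in\mathcal F$ are arbitrary. For a function of bounded variation and a $k$th-order total-variation penalty, this gives $n^{-2k/(4k-1)}$. Bannick and Simon (2023) found better representatives for smoother functions. They conjectured that the resulting rates are sharp, and left the lower bound open.

Bounds of this form, which go back to the index of resolvability of Barron and Cover (1991), underlie much of nonparametric theory. They leave two questions unanswered. Can the estimator converge faster than every choice of representatives predicts? If it cannot, would another penalty of the same strength be less sensitive to misspecification?

In this study, we give three results on these questions, all for the integrated error $\|\hat f-f^*\|^2$ and for rates in the misspecified range.

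* Theorem 1 shows that good representatives are necessary, at every $f^*$ and for every subadditive penalty, when $\lambda$ is large enough to control the noise. It needs no convexity, entropy bound, or error model.
* Theorem 2 extends this to every tuning rule that is consistent in sample, for sub-Gaussian errors and homogeneous penalties with entropy of exact polynomial order.
* Theorem 3 shows, under the same assumptions, that any function such a penalty estimates quickly is well approximated by a fixed sequence of linear spaces. From this we obtain the best rate that any such penalty can achieve at a jump or a spline knot.

The set of functions that a method estimates at a given rate is called its *maxiset*. Maxisets are known for wavelet thresholding (Cohen et al. (2001)), for Gaussian model selection (Autin et al. (2010)), and for linear spectral methods (Hohage and Weidling (2017)). For the lasso, Massart and Meynet (2011) gave upper bounds on real interpolation spaces. For norm penalties in inverse problems, Miller (2021) and Miller and Hohage (2021) characterized the approximation rates for noiseless data, and the latter authors left the converse for noisy data open. Comparing solutions across geometrically spaced noise levels is a familiar device in this literature, and we use a version of it.

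Lower bounds for convex least squares at a fixed design appear in Chatterjee (2014), Bellec (2018), and Kur and Rakhlin (2021). We use Bellec's noise barrier. Kur and Rakhlin also treat random designs, and explain why a large in-sample error need not imply a large integrated error. This is the main obstacle in Theorem 2. We know of no earlier converse to (1.3) for general penalties and noisy data.

## 2. Framework

We call $P:\mathcal F\to[0,\infty)$ a *subadditive penalty* if $P(0)=0$ and

$$P(f+g)\le P(f)+P(g),\qquad P(cf)\le P(f)\ \text{ for }|c|\le1. \tag{2.1}$$

Examples include all seminorms, the sums $\sum_j w_j|\theta_j|^q$ of basis coefficients with $q\le1$, the number of nonzero coefficients, and the number of knots of a spline. Another is the weight-decay cost of a neural network with fixed depth, unrestricted width, and a linear output with no bias.

We assume throughout that the minimum in (1.2) is attained, and that the suprema and minimizers below are measurable. A *tuning rule* is a random $\hat\lambda>0$, together with a choice of minimizer $\hat f=\hat f_{\hat\lambda}$. Both may depend on the data and on $f^*$. The rule is *consistent in sample* if $\|\hat f-f^*\|_n=o_p(1)$.

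The argument has two parts.

i) When $\lambda$ is large enough, $P(\hat f)$ is controlled by the penalty of any good representative. A successful fit at one sample size is itself a good representative at a larger sample size. Iterating produces a whole sequence of representatives.

ii) When $\lambda$ is too small, the fit follows the noise at a fixed fraction of the design points. A function of limited complexity cannot do so while remaining close to $f^*$ between those points.

### 2.1. Illustrative example

Let $f^*=I(x>1/2)$ on $[0,1]$, and let $P$ be the total variation of $f'$. A ramp of width $\delta$ has squared error of order $\delta$ and penalty of order $1/\delta$. The best ramp in (1.3) gives the rate $n^{-4/7}$, with $\lambda\asymp n^{-8/7}$.

Section 3 shows that this rate is exact. A smaller $\lambda$ fits too much noise. A larger $\lambda$ forces $P(\hat f)=O_p(n^{4/7})$, which is too little to build a steeper ramp.

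This reasoning uses our knowledge of the best representatives. For a general $f^*$ it appears circular, because the bound on $P(\hat f)$ involves the representatives whose existence is in question. The iteration in (i) removes the circularity.

### 2.2. Representative inequalities

Define

$$J(\lambda)=\inf_{f\in\mathcal F}\left\{\|f-f^*\|^2+\lambda P(f)\right\},\qquad W_n(\lambda)=\sup_{h\in\mathcal F}\left\{2\langle\epsilon,h\rangle_n-\tfrac14\|h\|_n^2-\lambda P(h)\right\}. \tag{2.2}$$

The first quantity measures how well $f^*$ can be represented. The second measures how much noise the penalty lets through. It is nonincreasing in $\lambda$ and does not involve $f^*$.

**Lemma 1.** *Let $P$ be subadditive. For all data, all $\lambda>0$, and all $f^O,h\in\mathcal F$,*

$$\tfrac12\|\hat f_\lambda-f^*\|_n^2+\lambda P(\hat f_\lambda)\le\tfrac32\|f^O-f^*\|_n^2+3\lambda P(f^O)+W_n(\lambda), \tag{2.3}$$

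$$\langle\hat f_\lambda-f^*,h\rangle_n\ge\langle\epsilon,h\rangle_n-\tfrac12\|h\|_n^2-\lambda P(h), \tag{2.4}$$

$$\|\hat f_\lambda-f^*\|_n^2\ge W_n(16\lambda)/8. \tag{2.5}$$

Inequality (2.3) is a form of the usual basic inequality. Inequalities (2.4) and (2.5) adapt the noise barrier of Bellec (2018) to nonconvex penalties. All proofs are in the Supplementary Material, which follows the Discussion.

We consider positive rates $r_n$ and penalty budgets $R_n$ such that, for some $a,b,c>0$,

$$r_n\ge c\,(n'/n)^b\,r_{n'}\quad\text{and}\quad R_n\ge c\,(n/n')^a R_{n'}\qquad\text{for all }n'\le n. \tag{2.6}$$

The second inequality says that the budget grows polynomially. This is what we mean by the misspecified range.

**Lemma 2.** *Let $\mathcal E$ and $P$ be nonnegative functions on a set $\mathcal F$, and assume (2.6). Suppose there are constants $K$, $C_0$, and $n_0$, and for each $D>0$ a constant $C_D$, such that for all $n\ge n_0$:*

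*(a) some $g\in\mathcal F$ has $\mathcal E(g)\le Kr_n$;*

*(b) whenever $\mathcal E(g)\le Dr_n$, there is a $g'$ with $\mathcal E(g')\le Kr_n$ and $P(g')\le C_0P(g)+C_DR_n$.*

*Then there are $f_n^O\in\mathcal F$ with $\mathcal E(f_n^O)=O(r_n)$ and $P(f_n^O)=O(R_n)$.*

To turn in-sample upper bounds into integrated ones, we use the sampling condition

$$\sup\left\{\|h\|^2:\ \|h\|_n^2+\lambda_nP(h)\le Kr_n\right\}=O_p(r_n)\quad\text{for every }K. \tag{2.7}$$

Our converses do not use this condition.

**Theorem 1.** *Let $P$ be subadditive, and let the errors be arbitrary. Suppose $r_n$ and $R_n=r_n/\lambda_n$ satisfy (2.6), and $W_n(\lambda_n)=O_p(r_n)$. Then, for every $f^*\in L_2(\mu)$:*

*(a) If some tuning rule with $\hat\lambda\ge\lambda_n$ has $\|\hat f-f^*\|^2=O_p(r_n)$, then $J(\lambda_n)=O(r_n)$.*

*(b) If $J(\lambda_n)=O(r_n)$, then $\|\hat f_{\lambda_n}-f^*\|_n^2=O_p(r_n)$. If (2.7) also holds, then $\|\hat f_{\lambda_n}-f^*\|^2=O_p(r_n)$.*

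Part (b) is the familiar direction, and part (a) is its converse. Under (2.7), the maxiset of $\hat f_{\lambda_n}$ is therefore exactly $\{f^*:J(\lambda_n)=O(r_n)\}$.

The hypothesis on $W_n$ is mild. By (2.5), it holds as soon as the estimator with parameter $\lambda_n/16$ has in-sample rate $r_n$ at a single regression function, such as $f^*=0$.

The growth of $R_n$ cannot be omitted. Take $\mathcal F$ to be the constants, $P(f)=|f|$, $f^*=1$, standard normal errors, and $\lambda_n=n^{-1/2}$. Then the error and $W_n(\lambda_n)$ are both $O_p(1/n)$, whereas $J(\lambda_n)\asymp n^{-1/2}$.

### 2.3. Choice of $\lambda$

Theorem 1 leaves open whether undersmoothing can improve the integrated error. To settle this, we need to know the size of the unit ball. Let $H(\delta,\mathcal G,\cdot)$ denote the logarithm of the covering number of $\mathcal G$.

**Condition 1.** *The errors are i.i.d., independent of the design, and sub-Gaussian, with mean zero and variance $\sigma^2>0$. The penalty is subadditive, and $P(cf)=|c|^qP(f)$ for some $q\in(0,1]$. Moreover, $\{P\le1\}=\mathcal N+\mathcal G$, where $\mathcal N$ is a finite-dimensional subspace and $\mathcal G$ is uniformly bounded. For some $A>0$ and $k>1/q-1/2$,*

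$$H(\delta,\mathcal G,\|\cdot\|_\infty)\le A\delta^{-1/k}\ \text{ for all }\delta>0,\qquad H(\delta,\mathcal G,\|\cdot\|)\ge A^{-1}\delta^{-1/k}\ \text{ for all small }\delta. \tag{2.8}$$

We call $k$ the *order* of $P$; it need not be an integer. The inequality $k>1/q-1/2$ is the one required for the upper bound in Theorem 10.2 of van de Geer (2000). For $t>0$, let

$$B_n(t)=\{t\,(nt^2)^k\}^q,\qquad \Lambda_n(t)=t^2/B_n(t).$$

Because $q(2k+1)>2$, the function $\Lambda_n$ decreases from infinity to zero. Thus every $\lambda$ equals $\Lambda_n(t)$ for exactly one $t$. The next lemma shows that $t$ is the size of the fitted noise.

**Lemma 3.** *Assume Condition 1. Fix $f^*\in L_2(\mu)$ and $\eta\in(0,1)$, and let $t_n\to0$ with $nt_n^2\to\infty$. There are constants $C_*,c_*,t_*>0$ such that, for all large $n$, the following hold simultaneously with probability at least $1-\eta$. Here $\hat f$ is any solution of (1.2) with $\lambda=\Lambda_n(t)$.*

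*(a) For all $t\ge t_n$, $W_n(\Lambda_n(t))\le C_*t^2$.*

*(b) For all $t\ge t_n$, $\|\hat f-f^*\|_n^2\ge c_*\min(t,t_*)^2$.*

*(c) For all $t\in[t_n,t_*]$, if some $g\in\mathcal F$ has $\|g-f^*\|_n\le t$ and $P(g)\le B_n(t)$, then $\|\hat f-f^*\|^2\ge c_*t^2$.*

We now state our main result. The best bound of the form (1.3), written in the integrated norm and for general $q$, is

$$\Xi_n(f^*)=\inf_{f^O\in\mathcal F}\left\{\|f^O-f^*\|^2+n^{-2k/(2k+1)}P(f^O)^{2/\{q(2k+1)\}}\right\}.$$

**Theorem 2.** *Assume Condition 1. Let $r_n\to0$ satisfy the first inequality in (2.6) with some $b<2k/(2k+1)$. Then, for every $f^*\in L_2(\mu)$:*

*(a) If some tuning rule that is consistent in sample has $\|\hat f-f^*\|^2=O_p(r_n)$, then $\Xi_n(f^*)=O(r_n)$. The same holds with $o_p$ and $o$ in place of $O_p$ and $O$.*

*(b) If $\Xi_n(f^*)=O(r_n)$ and $\lambda_n=\Lambda_n(r_n^{1/2})$, then $\|\hat f_{\lambda_n}-f^*\|_n^2=O_p(r_n)$. If (2.7) also holds, then $\|\hat f_{\lambda_n}-f^*\|^2=O_p(r_n)$.*

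Under these conditions, finding the rate of a misspecified estimator is equivalent to a deterministic approximation problem. Neither cross-validation nor an oracle can improve on its answer while remaining consistent in sample.

In-sample consistency excludes fits that follow a nonvanishing part of the noise. It cannot be dropped: Section S.4 gives a nearly interpolating solution of (1.2) that beats $\Xi_n$.

## 3. Rates for Total-Variation and Sobolev Penalties

Let $\mu$ be uniform on $[0,1]^d$, and let the errors be as in Condition 1. For an integer $\nu\ge1$ and $1<p\le\infty$, let $P_\nu^p(f)$ be the $L_p$ norm of the derivatives of $f$ of order $\nu$. When $d=1$, we also allow $p=1$, and let $P_\nu^1(f)$ be the total variation of $f^{(\nu-1)}$.

Suppose $k=\nu/d>\max(1/p,1/2)$. Then Condition 1 holds with $q=1$, and with $\mathcal N$ the polynomials of degree less than $\nu$. The upper bound in (2.8) is due to Birman and Solomyak (1967), and the lower bound is the usual packing by disjoint smooth bumps.

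### 3.1. Estimating an arbitrary $f^*$

**Corollary 1.** *Let $P=P_\nu^p$ be as above, and let $\beta=2s/(2s+1)$ satisfy $(1/p-1/2)_+/k<\beta<2k/(2k+1)$. A function $f^*\in L_2(\mu)$ is estimated with $\|\hat f-f^*\|^2=O_p(n^{-\beta})$, by some tuning rule that is consistent in sample, if and only if*

$$\inf\left\{\|f-f^*\|:P(f)\le\rho\right\}=O\big(\rho^{-s/(k-s)}\big)\quad\text{as }\rho\to\infty. \tag{3.1}$$

Condition (3.1) describes the real interpolation space $(L_2,\mathcal F)_{s/k,\infty}$. It allows penalties to be compared function by function. For example, $P_k^1\le P_k^2$ on $[0,1]$. Hence, for $k\ge2$ and $1/(2k)<\beta<2k/(2k+1)$, total variation attains the rate $n^{-\beta}$ at every function at which an in-sample consistent smoothing spline of the same order does.

### 3.2. Estimating $f^*\in\mathcal F_m$ using $P_k^p$ for $m<k$

Let $d=1$, and let $\mathcal F_m=\{f:P_m^1(f)<\infty\}$. This class contains the truncated powers $\psi_\tau(x)=(x-\tau)^{m-1}I(x>\tau)$, which are steps when $m=1$. Define

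$$\beta(k,m,p)=\frac{2k(2m-1)}{4km+1-2/p}. \tag{3.2}$$

**Corollary 2.** *Let $1\le m<k$ be integers, $1\le p\le\infty$, $P=P_k^p$, and $\beta=\beta(k,m,p)$.*

*(a) For every $f^*\in\mathcal F_m$, the choice $\lambda_n=\Lambda_n(n^{-\beta/2})$ gives in-sample and integrated squared errors $O_p(n^{-\beta})$.*

*(b) Let $f^*=\psi_\tau$ with $0<\tau<1$. For each $\eta>0$ there is a $c>0$ such that, for large $n$, $\inf_\lambda\|\hat f_\lambda-f^*\|_n^2\ge cn^{-\beta}$ with probability at least $1-\eta$. The same bound holds for the integrated squared error of any tuning rule that is consistent in sample.*

For $p=1$, the exponent is that of Bannick and Simon (2023). Part (b) proves the sharpness they conjectured, with a uniform random design in place of their grid. For $m=1$ and $1<p<\infty$, part (a) improves the Sobolev exponent $2k/(4k+1)$ of Simon and Shojaie (2021).

## 4. Rates for General Penalties of Order $k$

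We now ask whether a different penalty of the same order could do better. The penalties in this section need not be local, translation invariant, or defined through derivatives. Theorem 2 lets us treat them all at once.

### 4.1. Reduction to linear approximation

**Theorem 3.** *Assume Condition 1, and let $\kappa=k+1/2-1/q$. There are nested subspaces $V_N\subset\mathcal F$, with $\dim V_N\le N+\dim\mathcal N$, that depend only on $P$ and $\mu$ and have the following property. Let $0<s<k$. If some tuning rule that is consistent in sample has $\|\hat f-f^*\|^2=O_p(n^{-2s/(2s+1)})$, then*

$$\inf_{v\in V_N}\|f^*-v\|=O(N^{-s\kappa/k}).$$

*The same holds with $o_p$ and $o$.*

For a seminorm, $s\kappa/k=s\{1-1/(2k)\}$. Thus, wherever the penalized estimator attains the rate associated with smoothness $s$, ordinary least squares on a suitable $V_N$ attains, in sample, the rate associated with smoothness $s\{1-1/(2k)\}$. In the misspecified range, a convex penalty of high order can gain little over a linear method.

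### 4.2. The best possible rate at a knot

**Corollary 3.** *Let $\mu$ be uniform on $[0,1]$, and let the errors be as in Condition 1. Let $0<q\le1$, let $m\ge1$ be an integer, and let $k>m-1+1/q$. Put $\beta=\beta(k,m,q)$, as in (3.2).*

*(a) Let $P$ be any penalty satisfying Condition 1 with these $k$ and $q$. For Lebesgue-almost every $\tau$, no tuning rule that is consistent in sample estimates $f^*=\psi_\tau$ with $\|\hat f-f^*\|^2=o_p(n^{-\beta})$.*

*(b) Some penalty satisfying Condition 1 with these $k$ and $q$ estimates every $\psi_\tau$ with in-sample and integrated squared errors $O_p(n^{-\beta})$.*

An exceptional set in (a) is to be expected, because a penalty can leave finitely many of the $\psi_\tau$ unpenalized.

### 4.3. A comparison of rates

Over balls of $\mathcal F_m$, the minimax exponent is $2m/(2m+1)$, and the best exponent for linear estimators is $(2m-1)/(2m)$ (Donoho and Johnstone (1998)). For $k>m$, the exponent $\beta(k,m,1)$ lies strictly between the two. Corollaries 2 and 3 show that no seminorm satisfying Condition 1 with order $k$ improves on total variation. The gap to the minimax rate is thus forced by convexity and the size of the unit ball.

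Simon and Shojaie (2021) observed that their rate for $m=1$ always beats the linear rate $n^{-1/2}$. It also approaches that rate as $k$ grows, and Theorem 3 explains why.

Mild nonconvexity does not remove the gap. For $k>m$, we have $\beta(k,m,q)<2m/(2m+1)$ whenever $q>2m/(k+m)$, and Corollary 3 applies throughout this range. Hence, under Condition 1 and in-sample consistency, the minimax rate on $\mathcal F_m$ requires

$$q\le\frac{2m}{k+m}.$$

## 5. Discussion

Representative sequences were introduced as a device for proving upper bounds. We have shown that, in the misspecified range and under the stated conditions, they are also necessary: if the estimator converges at a given rate, its own realizations supply the representatives. This determines the maxisets of total-variation and Sobolev penalties over an explicit range of rates, and the smallest cost of misspecification among penalties of a given order.

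Our general converses start from the integrated error. For the in-sample error alone, we have proved matching lower bounds only in Corollary 2. They also say nothing about rates at or beyond the bound for correct specification.

Lemma 2 uses no property of squared error. It can therefore be applied to other losses whenever an oracle inequality bounds the penalty of the estimator, as (2.3) does. Allowing arbitrary tuning for those losses would require an analogue of Lemma 3.

## Supplementary Material

Throughout, $C$ and $c$ denote positive constants that do not depend on $n$ and may change between appearances.

### S.1. Proof of Lemma 1

Write $\hat f=\hat f_\lambda$ and $e=\hat f-f^*$. Comparing the objective at $\hat f$ and $f^O$ gives

$$\|e\|_n^2+2\lambda P(\hat f)\le\|f^O-f^*\|_n^2+2\langle\epsilon,\hat f-f^O\rangle_n+2\lambda P(f^O).$$

By (2.1) and (2.2),

$$2\langle\epsilon,\hat f-f^O\rangle_n\le W_n(\lambda)+\tfrac12\|e\|_n^2+\tfrac12\|f^O-f^*\|_n^2+\lambda P(\hat f)+\lambda P(f^O).$$

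This proves (2.3).

Comparing $\hat f$ with $\hat f+h$, and using subadditivity, gives $\langle y-\hat f,h\rangle_n\le\frac12\|h\|_n^2+\lambda P(h)$. Because $y-\hat f=\epsilon-e$, this is (2.4).

Finally, (2.4) and $2\langle e,h\rangle_n\le\|e\|_n^2+\|h\|_n^2$ give $\|e\|_n^2\ge2\langle\epsilon,h\rangle_n-2\|h\|_n^2-2\lambda P(h)$. Put $h=u/8$, use $P(u/8)\le P(u)$, and take the supremum over $u$ to obtain (2.5). ∎

### S.2. Proofs of Lemma 2 and Theorem 1

*Lemma 2.* With $a,b,c$ as in (2.6), choose an integer $L\ge2$ such that $cL^a\ge2C_0$. Put $D=KL^b/c$ and $n_j=n_0L^j$. By (2.6),

$$Kr_{n_j}\le Dr_n\quad\text{for }n_j\le n\le n_{j+1}.$$

Take $g_0$ from (a) at $n_0$. Applying (b) repeatedly gives $g_1,g_2,\dots$ with $\mathcal E(g_j)\le Kr_{n_j}$ and

$$\frac{P(g_{j+1})}{R_{n_{j+1}}}\le\frac12\,\frac{P(g_j)}{R_{n_j}}+C_D.$$

Hence $P(g_j)/R_{n_j}$ is bounded. For $n_j\le n<n_{j+1}$, set $f_n^O=g_j$. Then $\mathcal E(f_n^O)\le Dr_n$, and $P(f_n^O)=O(R_n)$ because $R_{n_j}\le R_n/c$. ∎

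*Theorem 1(a).* Choose $K$ and $n_0$ so that the event

$$\Omega_n=\{\|\hat f-f^*\|^2\le Kr_n,\ W_n(\lambda_n)\le Kr_n\}$$

has probability greater than $1/2$ for $n\ge n_0$. Let $\mathcal E(g)=\|g-f^*\|^2$. Hypothesis (a) of Lemma 2 holds because $\Omega_n$ is nonempty.

Let $g$ be a fixed function with $\mathcal E(g)\le Dr_n$. By Markov's inequality, $\|g-f^*\|_n^2\le2Dr_n$ with probability at least $1/2$. This event therefore meets $\Omega_n$. Let $g'$ be the value of $\hat f$ at one outcome in the intersection, so that $g'$ is again a fixed function. Then $\mathcal E(g')\le Kr_n$. Dividing (2.3) by $\hat\lambda\ge\lambda_n$ gives

$$P(g')\le3P(g)+(3D+K)R_n.$$

Lemma 2 now yields $J(\lambda_n)=O(r_n)$.

*Theorem 1(b).* Choose $f_n^O$ with $\|f_n^O-f^*\|^2+\lambda_nP(f_n^O)=O(r_n)$. Markov's inequality and (2.3) give $\|\hat f_{\lambda_n}-f^*\|_n^2+\lambda_nP(\hat f_{\lambda_n})=O_p(r_n)$. For the last claim, apply (2.7) to $h=\hat f_{\lambda_n}-f_n^O$. ∎

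### S.3. Proof of Lemma 3

Put $\alpha=1/k\in(0,2)$. We use three published results.

* **(F1)** (van de Geer (2000), Lemma 8.4.) Suppose $\mathcal H\subset\mathbb R^n$ has $\|\cdot\|_n$-radius at most $A'$, and $H(\delta,\mathcal H,\|\cdot\|_n)\le A\delta^{-\alpha}$ for all $\delta$. For each $\eta>0$ there is a $T$, depending only on $\eta,A,A',\alpha$, and the sub-Gaussian error law, such that with probability at least $1-\eta$, $|\langle\epsilon,v\rangle_n|\le Tn^{-1/2}\|v\|_n^{1-\alpha/2}$ for all $v\in\mathcal H$.
* **(F2)** (Talagrand (1993).) Suppose $N$ vectors in $\mathbb R^n$ have entries bounded in absolute value by $b$, and pairwise Euclidean distances at least $a$. For independent random signs $\xi_i$, $\mathrm E\max_v\sum_i\xi_iv_i\ge c\min\{a(\log N)^{1/2},a^2/b\}$, with $c$ universal.
* **(F3)** (Vapnik–Chervonenkis; see Devroye, Györfi and Lugosi (1996), Theorem 12.5.) For a class of sets with shatter coefficient $S_n$, the empirical and true measures differ by more than $z$ on some set with probability at most $8S_ne^{-nz^2/32}$.

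**Step 1: an upper bound on the noise.** Condition on the design. Let $Q$ be the projection of $\mathbb R^n$ onto the orthogonal complement of the evaluation vectors of $\mathcal N$. If $P(h)\le\rho^q$ with $\rho>0$, then $Qh\in\rho Q\mathcal G$ and $\|Qh\|_n\le\|h\|_n$. Also, $\mathrm E\|(I-Q)\epsilon\|_n^2\le\sigma^2\dim\mathcal N/n$.

Apply (F1) to $Q\mathcal G$, and Markov's inequality to $(I-Q)\epsilon$. For some $T$, with probability at least $1-\eta/2$,

$$\langle\epsilon,h\rangle_n\le Tn^{-1/2}\left\{\|h\|_n+\|h\|_n^{1-\alpha/2}P(h)^{\alpha/(2q)}\right\}\quad\text{for all }h\in\mathcal F.$$

Write $\|h\|_n=tu$ and $P(h)=B_n(t)v$. For all $t\ge n^{-1/2}$,

$$W_n(\Lambda_n(t))\le t^2\sup_{u,v\ge0}\left\{2Tu+2Tu^{1-\alpha/2}v^{\alpha/(2q)}-u^2/4-v\right\}.$$

Now $u^{1-\alpha/2}v^{\alpha/(2q)}\le(u^2+v)^\theta$, where $\theta=1/2-\alpha/4+\alpha/(2q)$. Because $k>1/q-1/2$, we have $\theta<1$, so the supremum is finite. This proves (a).

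**Step 2: bounded functions that follow the noise.** We show that there are $c_2,t_0>0$ such that, with probability tending to one, every $t\in[t_n,t_0]$ has an $h\in\mathcal F$ with

$$\|h\|_\infty\le t,\qquad\langle\epsilon,h\rangle_n-\tfrac12\|h\|_n^2-\Lambda_n(t)P(h)\ge c_2t^2. \tag{S.1}$$

Choose $\zeta\in(0,1)$ with $A^{-1}\zeta^{-\alpha}-2^\alpha A\ge1$. Let $M$ be large, and put $\delta=M^{-k}$. By (2.8), $\mathcal G$ has a subset of size at least $\exp(A^{-1}\zeta^{-\alpha}M)$ that is $\zeta\delta$-separated in $L_2(\mu)$. It can also be covered by at most $\exp(2^\alpha AM)$ supremum-norm balls of radius $\delta/2$. One ball therefore contains at least $e^M$ of the separated functions. Subtracting one of these from the others gives a deterministic set $\mathcal U$ of $\lceil e^M\rceil$ functions with

$$P(u)\le2,\qquad\|u\|_\infty\le\delta,\qquad\|u-u'\|\ge\zeta\delta\quad(u\ne u').$$

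By Hoeffding's inequality, a given pair has $\|u-u'\|_n^2<\zeta^2\delta^2/2$ with probability at most $e^{-n\zeta^4/32}$. Suppose $M\le\zeta^4n/128$. Then no pair does so, except with probability at most $2e^{-n\zeta^4/64}$.

Fix such a design, and let $Z=\max_{u\in\mathcal U}|\langle\epsilon,u\rangle_n|$. If $\epsilon'$ is an independent copy of $\epsilon$, then symmetrization and Jensen's inequality give

$$2\,\mathrm EZ\ge\mathrm E\max_u\langle\epsilon-\epsilon',u\rangle_n\ge\mathrm E|\epsilon_1-\epsilon_1'|\ \mathrm E\max_u\langle\xi,u\rangle_n.$$

Apply (F2) with $a=\zeta\delta(n/2)^{1/2}$ and $b=\delta$. Because $M\le\zeta^2n/2$, we obtain $\mathrm EZ\ge2c_1\delta(M/n)^{1/2}$, where $c_1>0$ depends only on $\zeta$ and the error law. The Efron–Stein inequality gives $\operatorname{var}Z\le\sigma^2\delta^2/n$. Hence $Z\ge c_1\delta(M/n)^{1/2}$, except with probability at most $\sigma^2/(c_1^2M)$.

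Now take $M=Dnt^2$ and $\gamma=c_1D^{1/2}$, for a constant $D$ to be chosen. Let $h=\pm\gamma tu/\delta$, where $u$ and the sign attain $Z$. Then

$$\|h\|_\infty\le\gamma t,\qquad\langle\epsilon,h\rangle_n\ge\gamma^2t^2,\qquad P(h)\le2(\gamma D^k)^qB_n(t).$$

The expression in (S.1) is therefore at least $\{c_1^2D/2-2c_1^qD^{q(k+1/2)}\}t^2$. Because $q(k+1/2)>1$, we can fix $D$ so small that $\gamma\le1$ and the factor in braces is positive. Call this factor $4c_2$, and choose $t_0\le1$ with $Dt_0^2\le\zeta^4/128$.

Apply this construction to every power of two $t'$ in $[t_n/2,t_0]$. The failure probabilities sum to at most $C/(nt_n^2)+C(\log n)e^{-n\zeta^4/64}$, which tends to zero. If $t'\le t<2t'$, the function built for $t'$ satisfies (S.1) for $t$, because $\Lambda_n$ is decreasing.

Write $e=\hat f-f^*$. By (2.4) and (S.1),

$$\frac1n\sum_{i=1}^n|e(x_i)|\ge c_2\min(t,t_0)\qquad\text{for all }t\ge t_n, \tag{S.2}$$

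where for $t>t_0$ we use the function associated with $t_0$. This proves (b) for any $t_*\le t_0$ and $c_*\le c_2^2$.

**Step 3: from the design points to the population.** Let $t\in[t_n,t_0]$, and suppose $g$ is as in (c). By (2.3) and (a), with $C_1=9+2C_*$,

$$\|e\|_n^2\le C_1t^2,\qquad P(\hat f)\le C_1B_n(t).$$

By (S.2) and the Cauchy–Schwarz inequality, $|e(x_i)|\ge c_2t/2$ for a fraction at least $\pi_0=c_2^2/(4C_1)$ of the design points.

Let $t'$ be the power of two with $t'\le t<2t'$, and put $\rho=\{C_1B_n(2t')\}^{1/q}$. Then $\hat f\in\mathcal N+\rho\mathcal G$. By (2.8), $\rho\mathcal G$ has a deterministic supremum-norm net of radius $c_2t'/8$ and size at most $\exp(C_2nt'^2)$. Thus $\|\hat f-h_0-v\|_\infty\le c_2t'/8$ for some $h_0\in\mathcal N$ and some $v$ in the net. The set

$$S=\{x:|h_0(x)+v(x)-f^*(x)|\ge3c_2t'/8\}$$

contains a fraction at least $\pi_0$ of the design points, and $|e|\ge c_2t'/4\ge c_2t/8$ on $S$.

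For fixed $v$ and $t'$, these sets form a Vapnik–Chervonenkis class as $h_0$ ranges over $\mathcal N$. Its shatter coefficient is bounded by a polynomial in $n$ that depends only on $\dim\mathcal N$. Choose $t_*\le t_0$ with $C_2t_*^2\le\pi_0^2/256$. Apply (F3) with $z=\pi_0/2$, and take a union bound over $v$ and over the $O(\log n)$ values $t'\in[t_n/2,t_*]$. With probability tending to one, every such set with empirical measure at least $\pi_0$ has $\mu(S)\ge\pi_0/2$. Hence $\|e\|^2\ge\pi_0c_2^2t^2/128$, which proves (c). ∎

### S.4. Proof of Theorem 2

Put $t_n=r_n^{1/2}$, $R_n=B_n(t_n)$, and $\lambda_n=\Lambda_n(t_n)=r_n/R_n$. Because $b<2k/(2k+1)$, we have $nt_n^2\to\infty$, and (2.6) holds with $a=q\{k-b(k+1/2)\}>0$.

Each of the statements $\Xi_n(f^*)=O(r_n)$ and $J(\lambda_n)=O(r_n)$ says that there are representatives with squared error $O(r_n)$ and penalty $O(R_n)$. Part (b) therefore follows from Lemma 3(a) and Theorem 1(b).

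For (a), define $\hat t$ by $\hat\lambda=\Lambda_n(\hat t)$, and apply Lemma 3 with $\eta=1/8$. On the event of that lemma, $\hat t>t_*$ implies $\|\hat f-f^*\|_n^2\ge c_*t_*^2$. By in-sample consistency, this has probability tending to zero. Hence there is a $K$ such that, for large $n$, the following hold on an event $\Omega_n$ of probability greater than $1/2$: the conclusions of Lemma 3, $\hat t\le t_*$, and $\|\hat f-f^*\|^2\le Kr_n$.

We verify hypothesis (b) of Lemma 2. Let $g$ be fixed, with $\|g-f^*\|^2\le Dr_n$. As in Section S.2, choose an outcome in $\Omega_n$ at which $\|g-f^*\|_n^2\le2Dr_n$, and let $g'$ be the value of $\hat f$ there. Put $u_n^2=\max(1,2D,2K/c_*)\,r_n$.

* Suppose $\hat t\le u_n$. Then $\hat\lambda\ge\Lambda_n(u_n)$, so (2.3) and Lemma 3(a) give $P(g')\le3P(g)+(3/2+C_*)B_n(u_n)$. Here $B_n(u_n)$ is a constant multiple of $R_n$.
* Suppose $\hat t>u_n$. If $P(g)\le B_n(\hat t)$, then Lemma 3(c) gives $\|g'-f^*\|^2\ge c_*\hat t^2>Kr_n$, which is impossible on $\Omega_n$. Hence $B_n(\hat t)<P(g)$. Now (2.3) and Lemma 3(a) give $P(g')\le3P(g)+(3/2+C_*)B_n(\hat t)\le(9/2+C_*)P(g)$.

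Lemma 2 applies with $C_0=9/2+C_*$, which does not depend on $D$. Thus $\Xi_n(f^*)=O(r_n)$.

If the error is $o_p(r_n)$, it is $O_p(w_nr_n)$ for some positive $w_n\to0$. Fix $0<\varepsilon<2k/(2k+1)-b$, and let $\bar w_n=\max_{n'\le n}w_{n'}(n'/n)^\varepsilon$. Then $w_n\le\bar w_n\to0$, and $\bar w_nr_n$ satisfies the hypothesis of the theorem with $b+\varepsilon$ in place of $b$. Hence $\Xi_n(f^*)=O(\bar w_nr_n)=o(r_n)$. ∎

*In-sample consistency is needed.* Let $P$ be the Lipschitz constant on $[0,1]$, so that $k=q=1$. Take a uniform design, normal errors, and $f^*=I(x>1/2)$. Every $f$ has $\|f-f^*\|^2\ge c/\{1+P(f)\}$, so $\Xi_n(f^*)\ge cn^{-2/5}$.

As $\lambda\to0$, the fitted values $z_i$ tend to $y_i$. Choose $\hat\lambda$ so small that all $|z_i-y_i|\le1$, and $R=P(\hat f)$ is at least half the largest slope between two data points. The closest pair of design points is at distance $O_p(n^{-2})$, so $1/R=O_p(n^{-2})$. Let $g$ be the ramp from zero to one with slope $R$, centered at $1/2$, and put

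$$\tilde f(x)=\min\Big[\min_i(z_i+R|x-x_i|),\ \max\big\{g(x),\ \max_i(z_i-R|x-x_i|)\big\}\Big].$$

Then $\tilde f(x_i)=z_i$ and $P(\tilde f)\le R$, so $\tilde f$ also solves (1.2). At each $x$, $|\tilde f-g|\le\max_i(1+|z_i|-R|x-x_i|)_+$. Hence $\|\tilde f-f^*\|^2\le C\sum_i(1+|z_i|)^3/R=O_p(1/n)$, which is far below $\Xi_n(f^*)$.

### S.5. Proofs of Corollaries 1 and 2

We use the standard local approximation bound. On a cube $I$ of volume $|I|$, each $h\in\mathcal F$ is uniformly within

$$C|I|^{k-1/p}P_I(h) \tag{S.3}$$

of a polynomial of degree less than $\nu$, where $P_I$ is the penalty restricted to the interior of $I$. This is Taylor's theorem when $d=1$. In general, it follows from the Bramble–Hilbert lemma and the Sobolev embedding.

*Corollary 1.* Divide $[0,1]^d$ into $M\asymp n/(\log n)^2$ equal cubes. On each cube, take an $L_2(\mu)$-orthonormal basis of the polynomials of degree less than $\nu$. Its elements are bounded by $CM^{1/2}$. By Bernstein's inequality, each entry of the empirical Gram matrix deviates from its mean by a given constant with probability at most $2e^{-cn/M}$. Hence, with probability tending to one, $\|v\|^2/2\le\|v\|_n^2\le2\|v\|^2$ for every piecewise polynomial $v$ of this degree on the partition.

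Apply this to the piecewise polynomial approximating $h$, and to the piecewise constant error bound (S.3). Summing over the cubes, and using Hölder's inequality when $p>2$, gives

$$\|h\|\le C\|h\|_n+CM^{-k+(1/p-1/2)_+}P(h)\quad\text{for all }h\in\mathcal F.$$

For $r_n=n^{-\beta}$, the functions in (2.7) have $P(h)\le Kr_n^{1/2}n^{(1-\beta)k}$. Thus (2.7) holds when $\beta k>(1/p-1/2)_+$.

Let $z_n=n^{1/(2s+1)}$. Then $r_n^{1/2}=z_n^{-s}$ and $R_n=z_n^{k-s}$. Because $z_{n+1}/z_n$ is bounded, $\Xi_n(f^*)=O(r_n)$ is equivalent to (3.1). Theorem 2 completes the proof. ∎

*Corollary 2.* Put $\kappa_p=k+1/2-1/p$, which exceeds $m-1/2$. Let $r_n=n^{-\beta}$ and $\delta_n=r_n^{1/(2m-1)}$. By (3.2), $(nr_n)^k=\delta_n^{-\kappa_p}$, and so

$$r_n^{1/2}=\delta_n^{m-1/2},\qquad R_n=\delta_n^{m-1/2-\kappa_p}.$$

(a) Let $\chi$ be smooth, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Uniformly in $\tau$, the function $(x-\tau)^{m-1}\chi\{(x-\tau)/\delta_n\}$ is within $Cr_n^{1/2}$ of $\psi_\tau$ in $L_2$, and has penalty at most $CR_n$. Every $f^*\in\mathcal F_m$ is, almost everywhere, a polynomial of degree less than $m$ plus an integral of the $\psi_\tau$ against a finite signed measure. Integrating the approximations gives $f_n^O$ with squared error $O(r_n)$ and penalty $O(R_n)$. The exponent $\beta$ lies in the range of Corollary 1, because $m-1/2<\kappa_p$, and $\beta\ge1/2$ when $p\le2$. Thus (2.7) holds, and Theorem 2(b) applies.

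(b) Choose $D\ge1$ so that $u_n=(Dr_n)^{1/2}$ satisfies $P(f_n^O)\le B_n(u_n)$ and, with probability at least $1-\eta/3$, $\|f_n^O-f^*\|_n\le u_n$. Work also on the event of Lemma 3, with $t_n=r_n^{1/2}$ and $\eta/3$ in place of $\eta$. Write $\lambda=\Lambda_n(t)$.

If $t\ge u_n$, Lemma 3(b) gives the in-sample bound. Lemma 3(c) gives the integrated bound when $t\le t_*$, which in-sample consistency ensures, as in Section S.4.

If $t<u_n$, then (2.3) and Lemma 3(a) give $P(\hat f)\le CR_n$. Let $I=[\tau-a\delta_n,\tau+a\delta_n]$. By scaling, the $L_2(I)$ distance from $\psi_\tau$ to the polynomials of degree less than $k$ equals $c(a\delta_n)^{m-1/2}$. Therefore, by (S.3),

$$\|\hat f-\psi_\tau\|\ge\left(ca^{m-1/2}-Ca^{\kappa_p}\right)r_n^{1/2}.$$

The factor in parentheses is positive for a small fixed $a$. Because $n\delta_n\to\infty$, the Gram matrix argument above also applies to the span of $\psi_\tau$ and these polynomials, restricted to $I$. The same bound, with other constants, thus holds in $\|\cdot\|_n$ with probability tending to one. ∎

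### S.6. Proofs of Theorem 3 and Corollary 3

*Theorem 3.* We use a volume argument for greedy selection. For convex sets, see Li and Siegel (2024).

Let $V_0=\mathcal N$ and $\omega_j=\sup_{P(f)\le1}\operatorname{dist}(f,V_j)$, with distances in $L_2(\mu)$. Choose $f_j$ with $P(f_j)\le1$ and $\operatorname{dist}(f_j,V_{j-1})\ge\omega_{j-1}/2$, and put $V_j=V_{j-1}+\mathbb Rf_j$. The $\omega_j$ are finite and nonincreasing.

Suppose $\omega_N>0$. By subadditivity and homogeneity, $\{P\le1\}$ contains the parallelepiped $\{\sum_{j\le N}a_jf_j:|a_j|\le N^{-1/q}\}$. Project it onto $\mathcal N^\perp$. The image has $N$-dimensional volume at least $(N^{-1/q}\omega_N)^N$. By (2.8), it is covered by at most $e^{AN}$ balls of radius $N^{-k}$. Each ball meets the span of the image in a set of volume at most $(CN^{-k-1/2})^N$. Comparing volumes gives $\omega_N\le CN^{-\kappa}$.

Let $z_n=n^{1/(2s+1)}$. Theorem 2(a) gives representatives with $\|f_n^O-f^*\|=O(z_n^{-s})$ and $P(f_n^O)^{1/q}=O(z_n^{k-s})$. Hence

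$$\operatorname{dist}(f^*,V_N)\le\|f_n^O-f^*\|+\omega_NP(f_n^O)^{1/q}=O(z_n^{-s})\,(1+z_n^kN^{-\kappa}).$$

Choose $n$ so that $z_n^k\asymp N^\kappa$. The argument with $o$ is identical. ∎

*Corollary 3(a).* We have $\beta=2s/(2s+1)$ with $s=k(m-1/2)/\kappa$, and $s<k$ by assumption. By Theorem 3, it suffices to show that the Borel set

$$E=\{\tau\in(0,1):N^{m-1/2}\operatorname{dist}(\psi_\tau,V_N)\to0\}$$

is null. Suppose it is not. By Egorov's theorem, the convergence is uniform on a set $E'\subset E$ of measure $z>0$, bounded away from zero and one.

For large $N$, put $\delta=z/(16N)$, and take a maximal $2\delta$-separated set $\tau_1,\dots,\tau_L$ in $E'$. Then $L\ge z/(4\delta)=4N\ge2\dim V_N$. On $I_j=[\tau_j-\delta,\tau_j+\delta]$, let $u_j$ be the normalized component of $\psi_{\tau_j}$ orthogonal to the polynomials of degree less than $m$. Extend $u_j$ by zero.

The $u_j$ are orthonormal. For $i\ne j$, the function $\psi_{\tau_i}$ is a polynomial of degree less than $m$ on $I_j$, and so is orthogonal to $u_j$. Projection onto the span of the $u_j$ therefore sends $\psi_{\tau_j}$ to $c\delta^{m-1/2}u_j$. It sends $V_N$ to a space $V'$ of dimension at most $L/2$. Because

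$$\sum_j\operatorname{dist}(u_j,V')^2=L-\dim V'\ge L/2,$$

some $j$ has $\operatorname{dist}(\psi_{\tau_j},V_N)\ge c\delta^{m-1/2}/\sqrt2$. This contradicts uniform convergence on $E'$.

*Corollary 3(b).* Take sufficiently regular orthonormal wavelets $w_{jl}$ on $[0,1]$, with at least $m$ vanishing moments (Cohen, Daubechies and Vial (1993)). At level $j$, they are bounded by $C2^{j/2}$, and their supports have length at most $C2^{-j}$ and bounded overlap. Let $\mathcal N$ be the span of the coarsest scaling functions. With $\theta_{jl}$ the wavelet coefficients of $f$, put

$$P(f)=\sum_{j,l}\left(2^{j\kappa}|\theta_{jl}|\right)^q.$$

Modulo $\mathcal N$, the unit ball is a ball of the Besov space $B^k_{q,q}$. Our assumptions imply $k>1/q$. In that case, this ball has entropy of order $\delta^{-1/k}$ in both the supremum and $L_2$ norms (Edmunds and Triebel (1996), Chapter 3). Thus Condition 1 holds.

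At level $j$, $\psi_\tau$ has at most $C$ nonzero coefficients, each of size at most $C2^{-j(m-1/2)}$. Let $r_n=n^{-\beta}$ and $\delta_n=r_n^{1/(2m-1)}$, so that $(nr_n)^k=\delta_n^{-\kappa}$. Truncate the expansion at $2^j\asymp1/\delta_n$. Because $\kappa>m-1/2$, the result has error $O(r_n^{1/2})$ and $P^{1/q}=O(r_n^{1/2}\delta_n^{-\kappa})$. Hence $\Xi_n(\psi_\tau)=O(r_n)$.

It remains to check (2.7). Take $M=2^{j_1}\asymp n/(\log n)^2$. The empirical Gram matrix of the scaling functions at level $j_1$ is banded. By Bernstein's inequality, with probability tending to one, it is within $1/2$ of the identity in operator norm, and every interval of length $1/M$ has empirical measure at most $C/M$. On this event, $\|w_{jl}\|_n\le C(2^j/M)^{1/2}$ for $j\ge j_1$.

Now $\sum_{j,l}2^{j\kappa}|\theta_{jl}|\le P(h)^{1/q}$ and $\kappa>1/2$. The part of $h$ at levels $j\ge j_1$ therefore has both norms at most $CM^{-\kappa}P(h)^{1/q}$. Consequently,

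$$\|h\|\le C\|h\|_n+CM^{-\kappa}P(h)^{1/q}.$$

Because $M\delta_n\ge Mr_n\to\infty$, this gives (2.7). Theorem 2(b) completes the proof. ∎
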